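# Sensor Budgets: The Optimal Cost of Learning PDE Operators with Variable-Input Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-based operator networks such as SetONet allow both the positions and the number of sensors to change between training functions. We determine how much this freedom lowers the cost of learning. The operator is holomorphic, its inputs follow an unknown distribution on a $C^s$ ball over a $d$-dimensional cube, and its outputs are observed exactly. The cost is the total number of sensor readings needed for root-mean-square error $\varepsilon$. For every $s$ and $d$, we find its optimal exponent with a fixed layout, with variable layouts of equal size, and with variable sensor counts. The three exponents coincide when $s\le d/2$ and are all different when $s>d/2$. For $s>d$, the costs are $\varepsilon^{-2-d/s+o(1)}$, $\varepsilon^{-2-2d/(4s-d)+o(1)}$ and $\Theta(\varepsilon^{-2})$. The last is also the number of examples needed when every input is known exactly, so a bounded average number of sensors does as well as infinite resolution. The lower bounds cover fully adaptive sensor placement, while the optimal layouts can be chosen in advance. On the optimal variable-count data set, any model in the operator class that fits each example to within its resolution attains the target error up to a logarithmic factor.

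## 1. Introduction

A neural operator approximates a map $\mathcal T:\mathcal G\to\mathcal H$ between function spaces from input–output examples. Each input is known only through sensor readings, and DeepONet [2] takes these at the same locations in every example. SetONet, introduced by Tretiakov, Li and Kumar [1], accepts an unordered set of location–value pairs. Its sensors may move, and their number may change.

The theory in [1] proves universality for a fixed layout. That paper closes by asking for rates and generalization bounds that would identify where set-based architectures are most effective. We take up the version of this question that precedes the choice of a network. Suppose an experimenter can afford a given number of readings. Does it help to move the sensors? Does it help to measure some inputs more densely than others? How much can any method gain from either?

Our contributions are as follows.

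- **Optimal budgets for all three sensor configurations.** Theorem 1 gives the exponent of the cost for every smoothness and dimension. Variable-input sampling saves a power of $\varepsilon$ exactly when $s>d/2$.
- **Full-resolution accuracy from a bounded average number of sensors.** For $s>d$, a data set with $O(n)$ readings attains the error $\Theta(n^{-1/2})$ that is optimal for $n$ completely observed inputs. This is impossible for $s<d$.
- **A separation between variable locations and variable cardinality.** For $s>d/2$, no random or adaptive placement of equally many sensors per example reaches the optimal budget.
- **A training rule for mixed resolutions.** Theorem 2 gives an architecture-independent generalization bound for a loss whose tolerance depends on the sensor count.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 states the main theorem and proves its upper bounds. Section 5 proves the lower bounds, Section 6 treats the training rule, and Section 7 concludes.

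## 2. Related Work

VIDON [3] and SetONet [1] accept variable inputs and come with approximation theorems. Those theorems do not address the amount of training data required.

Statistical theories of operator learning usually count examples. Finite smoothness of the operator does not give algebraic rates [4]. Holomorphy, which holds for many PDE solution maps [5], does [6, 7]; see the survey [8]. These results do not charge for observing an input, and their rates depend on assumptions about the input distribution. Here the distribution is arbitrary and readings are the resource. Subedi and Tewari [9] study when coarse training grids permit prediction on finer ones.

Combining many coarse samples with a few fine ones is the idea of multilevel Monte Carlo [10]. It has been applied to least squares [11], surrogate models [12] and neural-operator training [13]. Chen and Sanz-Alonso [14] allocate samples across scales for linear operators with noisy data. Our variable-count design belongs to this tradition. The new points are its distribution-free guarantee for nonlinear operators and its optimality among all sensor strategies.

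In functional data analysis, Cai and Yuan [15] separated common from independent designs for mean estimation. Yan and Yao [16] obtained minimax rates for linear regression on discretely observed curves. In learning theory, Cesa-Bianchi, Shalev-Shwartz and Shamir [17, 18] used independent partial observations of an input to remove bias, including for analytic kernels. We borrow that device for equal counts. Our mistake-driven regression follows the second-order perceptron [19]. To our knowledge, none of these works determines the total sensor cost of nonlinear operator learning.

## 3. Operator Learning under a Sensor Budget

### 3.1. Operators and error

Let $\Omega=[0,1]^d$, $s>0$, $q=\lceil s\rceil-1$ and
$$\alpha=s/d .$$
The input class $\mathcal G$ consists of real functions whose derivatives up to order $q$ are bounded by $1$, and whose derivatives of order $q$ are $(s-q)$-Hölder with constant $1$.

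Fix $r\in(0,1]$. Let $\mathcal U$ be the open $r$-neighborhood of $\mathcal G$ in the space of bounded complex Borel functions with the sup norm. Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space. The class $\mathfrak T$ consists of the holomorphic maps from $\mathcal U$ to the complexification of $\mathcal H$ that are bounded by $1$ and real on real functions.

After rescaling outputs and reducing $r$, this class contains all bounded linear operators. It contains the nonlinear Darcy operator of [1], because $0.2u+u^3/3$ depends linearly on the forcing and this cubic has a real-analytic inverse. It also contains the map from a phase screen to its propagated field in [1], and the map $g\mapsto u$ for $-\nabla\cdot(e^g\nabla u)=f$ with zero Dirichlet data.

The inputs $g_1,\dots,g_n$ are independent draws from an unknown law $\mu$ on $\mathcal G$. A learner receives the labels $Y_t=\mathcal T(g_t)$ and some readings $g_t(x)$, and returns a map $\widehat{\mathcal T}:\mathcal G\to\mathcal H$. It has *accuracy* $\varepsilon$ if
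$$\mathbb E\int\|\widehat{\mathcal T}(g)-\mathcal T(g)\|^2\,d\mu(g)\le\varepsilon^2\qquad\text{for all }\mu\text{ and all }\mathcal T\in\mathfrak T .$$

### 3.2. Sensor configurations

**Fixed layout.** One deterministic set of $M$ sensors is used for all examples. The cost is $nM$.

**Equal count.** Each example receives at most $M$ readings, at arbitrary locations. The cost is $nM$. This includes the resampled layouts of [1].

**Variable count.** At most $B$ readings are divided freely among $n\le B$ examples. The cost is $B$.

In the last two configurations, the choice of each reading may be random and may depend on all labels and all earlier readings. Let
$$B_{\rm var}(\varepsilon)\le B_{\rm eq}(\varepsilon)\le B_{\rm fix}(\varepsilon)$$
be the least costs of accuracy $\varepsilon$. Let $n_{\rm full}(\varepsilon)$ be the least number of examples needed when the inputs are observed completely.

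### 3.3. Multiscale features

Constants $c,C$ depend only on $s,d,r$. We fix a small $\tau\in(0,s/2)$, and constants $K$ may also depend on $\tau$.

Let $I_j$ be tensor-product Lagrange interpolation of degree $q$ on each dyadic cube of side $2^{-j}$, at scaled copies of fixed interior nodes. Write $x_{j,i}$ for its $(q+1)^d2^{dj}$ nodes and $\phi_{j,i}$ for the Lagrange basis. Then
$$\Big\|\sum_i|\phi_{j,i}|\Big\|_\infty\le C,\qquad \|h-I_jh\|_\infty\le C2^{-sj}\quad(h\in2\mathcal G).$$
Reading an input *at resolution $L$* means reading all nodes of levels at most $L$. This takes $O(2^{dL})$ sensors.

**Lemma 1.** *There are constants $j_0,K_0$ with the following property. For each $L\ge j_0$, there is a map $\Phi_L:\mathcal G\to\mathbb R^{D_L}$ determined by the readings at resolution $L$. For each $\mathcal S\in\mathfrak T$, there is a linear map $A_{\mathcal S}:\mathbb R^{D_L}\to\mathcal H$. They satisfy*
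$$\sup_{g\in\mathcal G}\|\mathcal S(g)-A_{\mathcal S}\Phi_L(g)\|\le\gamma_L:=K_02^{-(s-\tau)L},\tag{1}$$
$$D_L\le K2^{(d+\tau)L},\qquad\|A_{\mathcal S}\|_{\rm HS}^2\le K2^{\tau L},\qquad|\Phi_L|^2\le K2^{(\tau+(d-2s)_+)L}.\tag{2}$$

*Proof.* Consider tuples $\mathbf j=(j_1,\dots,j_k)$ of any length $k\ge0$ with entries at least $j_0$, and put $|\mathbf j|=\sum_u j_u$. Let $C_1\ge2$ be a large constant depending only on $s,d,r$. Choose $j_0$ so large that $C_1\sum_{j\ge j_0}2^{-\tau j}\le1/2$. Then $\sum_{\mathbf j}C_1^k2^{-\tau|\mathbf j|}\le2$, and hence
$$\sum_{|\mathbf j|\le L}C_1^k\le2^{1+\tau L},\qquad\sum_{|\mathbf j|>L}C_1^k2^{-s|\mathbf j|}\le2^{1-(s-\tau)L}.\tag{3}$$

Take a finite $2^{-sj_0}$-net of $\mathcal G$. The *anchor* $\bar g$ of $g$ is the first net element within $2^{-sj_0}$ of $g$ at all nodes of level $j_0$. Put $h=g-\bar g$ and
$$z_{j_0,i}=h(x_{j_0,i}),\qquad z_{j,i}=(h-I_{j-1}h)(x_{j,i})\quad(j>j_0).$$
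Then $h=\sum_{j\ge j_0}\sum_iz_{j,i}\phi_{j,i}$ and $|z_{j,i}|\le C2^{-sj}$. Once the anchor is known, each $z_{j,i}$ takes $O(1)$ readings.

For large $j_0$, we have $\|h\|_\infty<r/2$. Cauchy's estimate and polarization [20] give
$$\mathcal S(\bar g+h)=\sum_{k\ge0}S_{\bar g,k}[h,\dots,h],$$
where $S_{\bar g,k}$ is $k$-linear with norm at most $(e/r)^k$. Expand each argument by levels and keep the tuples with $|\mathbf j|\le L$. The second bound in (3) gives (1).

The features form blocks indexed by a net element and a retained tuple. A block equals $z_{j_1}\otimes\cdots\otimes z_{j_k}$ when its net element is the anchor, and is zero otherwise. The corresponding columns of $A_{\mathcal S}$ are $S_{\bar g,k}[\phi_{j_1,i_1},\dots,\phi_{j_k,i_k}]$.

A block has dimension at most $C^k2^{d|\mathbf j|}$ and squared norm at most $C^k2^{(d-2s)|\mathbf j|}$. With independent random signs in all arguments, the squared norms of its columns sum to
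$$\mathbb E\Big\|S_{\bar g,k}\Big[\sum_i\pm\phi_{j_1,i},\dots,\sum_i\pm\phi_{j_k,i}\Big]\Big\|^2\le C^k .$$
The first bound in (3) now gives (2). ∎

We enlarge $K_0$ so that $\gamma_{j_0-1}\ge1$ and $\|\mathcal S(I_Lg)-\mathcal S(g)\|\le\gamma_L$ for all $\mathcal S\in\mathfrak T$ and $L\ge j_0$. The latter is possible by Cauchy's estimate.

## 4. Optimal Sensor Budgets

A prediction can be wrong at many scales. Large errors must be made very rare, which takes many examples, but a few sensors suffice to detect them. Small errors require fine measurements, but they may occur often without much harm. Variable counts let the learner pay for these two tasks separately.

With equal counts, the learner instead moves part of its sensors at random and estimates the unresolved detail statistically. This improves on a fixed layout. It cannot reach the variable-count budget, because unresolved detail acts as noise in both the readings and the labels.

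**Theorem 1 (Optimal sensor budgets).** *As $\varepsilon\to0$,*
$$n_{\rm full}(\varepsilon)=\varepsilon^{-\max\{2,1/\alpha\}+o(1)}.$$
*Each of the three costs equals $\varepsilon^{-\chi+o(1)}$, with $\chi$ as follows.*

| Smoothness | Fixed layout | Equal count | Variable count |
|---|---|---|---|
| $0<\alpha\le\frac12$ | $2/\alpha$ | $2/\alpha$ | $2/\alpha$ |
| $\frac12\le\alpha\le\frac34$ | $2+1/\alpha$ | $1+\frac{3}{2\alpha}$ | $2/\alpha$ |
| $\frac34\le\alpha\le1$ | $2+1/\alpha$ | $2+\frac{2}{4\alpha-1}$ | $2/\alpha$ |
| $\alpha\ge1$ | $2+1/\alpha$ | $2+\frac{2}{4\alpha-1}$ | $2$ |

*Each cost is attained with $n_{\rm full}(\varepsilon)^{1+o(1)}$ examples and layouts chosen before any data are seen. If $\alpha>1$, then up to constant factors*
$$B_{\rm var}(\varepsilon)\asymp n_{\rm full}(\varepsilon)\asymp\varepsilon^{-2}.$$

For Lipschitz inputs on an interval, for example, the three exponents are $3$, $8/3$ and $2$.

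### Proof of the upper bounds

**Step 1 (One resolution level).** Take $n_L$ examples at resolution $L$. In this step the labels may have arbitrary errors of norm at most $\gamma_L$.

Process the examples in order, keeping a list of stored pairs $(\Phi_L(g_t),Y_t)$. Predict by ridge regression on the list, with penalty $\lambda\|A\|_{\rm HS}^2$. Here $\lambda=\gamma_L^2/(K2^{\tau L})$, so that $\lambda\|A_{\mathcal T}\|_{\rm HS}^2\le\gamma_L^2$. Store an example only if the prediction misses its label by more than $4\gamma_L$.

Let $V=\lambda I+\sum xx^\top$, summed over the stored feature vectors. Suppose a new pair has feature vector $x$ and prediction residual $e$, and put $\beta=x^\top V^{-1}x$. Completing the square shows that storing it raises the minimum of the ridge objective by $\|e\|^2/(1+\beta)$. Storing it also multiplies $\det V$ by $1+\beta$.

Suppose $\nu$ pairs are stored, of which $\nu'$ have $\beta>1$. Comparing the final minimum with the objective at $A_{\mathcal T}$ gives
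$$8\gamma_L^2(\nu-\nu')\le4\gamma_L^2\nu+\gamma_L^2 .$$
The determinant and (2) give
$$\nu'\le D_L\log_2(1+\nu K2^{CL}).$$
Together these imply $\nu\le KLD_L$.

Let $\widehat{\mathcal T}_L$ be the predictor used at a uniformly random time. The predictor at time $t$ is independent of $g_t$, and an error above $5\gamma_L$ forces storage. Therefore, for a fresh $g\sim\mu$,
$$\mathbb P\big(\|\widehat{\mathcal T}_L(g)-\mathcal T(g)\|>5\gamma_L\big)\le KLD_L/n_L .\tag{4}$$

**Step 2 (Combining the levels).** Run Step 1 for $L=j_0,\dots,\bar L$. For a test input $g$, set $u_{j_0-1}=0$. Let $u_L$ be the point nearest to $\widehat{\mathcal T}_L(g)$ in the closed ball of radius $10\gamma_{L-1}$ about $u_{L-1}$. Output $u_{\bar L}$.

As long as none of the events in (4) has occurred, $u_L=\widehat{\mathcal T}_L(g)$. If the first one occurs at level $L$, then $u_{L-1}$ is within $5\gamma_{L-1}$ of $\mathcal T(g)$, and all later moves total at most $C\gamma_L$. Hence
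$$\mathbb E\int\|\widehat{\mathcal T}-\mathcal T\|^2d\mu\le C\gamma_{\bar L}^2+K\sum_{L=j_0}^{\bar L}\frac{2^{(d-2s+4\tau)L}}{n_L}.\tag{5}$$
Choose $\bar L$ minimal with $\gamma_{\bar L}\le\varepsilon$, and choose
$$n_L=\big\lceil\varepsilon^{-2}2^{(d-2s+5\tau)L}\big\rceil .\tag{6}$$
The error is then at most $K\varepsilon$. The number of examples is at most $K\varepsilon^{-\max\{2,1/\alpha\}-C\tau}$, and the number of readings is at most
$$K2^{d\bar L}+K\varepsilon^{-2}\sum_{L\le\bar L}2^{(2d-2s+5\tau)L}\le K\varepsilon^{-\max\{2,2/\alpha\}-C\tau}.$$
For $s>d$ and a small fixed $\tau$, the sum is bounded and the cost is $O(\varepsilon^{-2})$.

Reading the same examples all at resolution $\bar L$ gives the fixed-layout bound. Letting $\tau\to0$ proves every upper bound except the equal-count bound for $\alpha>1/2$.

**Step 3 (Equal counts: layout and loss).** Assume $\alpha>1/2$ and put
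$$\kappa=\max\Big\{\frac2{4\alpha-1},\ \frac3{2\alpha}-1\Big\}\in\Big(\frac1{2\alpha},\frac1\alpha\Big).$$
The equal-count exponent in the table is $2+\kappa$.

Write $X\lesssim X'$ for $X\le K\varepsilon^{-C\tau}X'$. Take $n=\lceil\varepsilon^{-2}\rceil$. Let $L$ be minimal with $2^{-sL}\le\varepsilon$, and let $m$ be minimal with $M:=2^{dm}\ge\varepsilon^{-\kappa}$. For small $\varepsilon$, we have $L/2<m\le L$.

Write $\Phi=\Phi_L$. By (2) and (3), the following are all $\lesssim1$: $|\Phi|$, $\|A_{\mathcal S}\|_{\rm HS}$, the number of blocks, and $C^k$ for any retained length $k$.

Read every example at resolution $m$. For each $j\in(m,L]$, split the indices of level $j$ into $M$ groups of equal size $b_j$. Choose one index uniformly and independently from each group, and set
$$\hat z_{j,i}=b_jz_{j,i}\mathbf 1\{i\text{ is chosen}\}.$$
Do this twice, independently. The number of sensors per example is $\lesssim M$.

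A retained tuple has at most one entry above $m$. Substituting $\hat z$ for $z$ therefore gives two estimates
$$\widehat\Phi=\Phi+\xi,\qquad\widehat\Phi'=\Phi+\xi',$$
where $\xi,\xi'$ are independent and centered given $g$. Let $\widehat{\mathcal S}\in\mathfrak T$ minimize, to within $\varepsilon^2$,
$$\widehat R(\mathcal S)=\frac1n\sum_t\big\langle Y_t-A_{\mathcal S}\widehat\Phi_t,\ Y_t-A_{\mathcal S}\widehat\Phi_t'\big\rangle .$$

We record the size of the sampling noise. Put $J=2^{dj}$, $\eta_j=\hat z_j-z_j$, and
$$v_J=J^{1-2\alpha}/M,\qquad w_J=J^{2-2\alpha}/M.$$
Directly from the sampling rule,
$$\operatorname{Cov}(\eta_j\mid g)\preceq Cv_JI,\qquad|\eta_j|^2\le Cw_J,\qquad\eta_{j,i}^2\le Cv_JJ/M .$$
For $M\le J'\le J\le2^{dL}$, we have
$$w_J\lesssim1,\qquad v_JD_L\lesssim1,\qquad v_Jw_{J'}\lesssim\varepsilon^2 .\tag{7}$$
The first bound follows from $\kappa\ge2/\alpha-2$. The second follows from $v_J\le M^{-2\alpha}$ and $2\alpha\kappa\ge4\alpha/(4\alpha-1)\ge1/\alpha$. For the third, use $v_Jw_{J'}\le J'^{\,3-4\alpha}/M^2$. The two endpoints of the range of $J'$ give exactly the two terms defining $\kappa$.

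Each nonzero block of $\xi$ has the form $\psi\otimes\eta_j$, up to the order of factors, where $\psi$ is determined by $g$ and $|\psi|\lesssim1$. Thus
$$|\xi|\lesssim1,\qquad D_L\|\operatorname{Cov}(\xi\mid g)\|\lesssim1 .\tag{8}$$

**Step 4 (Equal counts: error analysis).** We use the matrix Bernstein inequality [21]. Let $X_t$ be independent centered $p_1\times p_2$ matrices with $\|X_t\|\le b$. Suppose both $\sum\mathbb EX_tX_t^\top$ and $\sum\mathbb EX_t^\top X_t$ have norm at most $v$. Then, with probability at least $1-\delta$,
$$\Big\|\sum X_t\Big\|\le C(\sqrt{vu}+bu),\qquad u=\log\frac{p_1+p_2}\delta .$$
The same holds for Hilbert-space vectors, with $v=\sum\mathbb E\|X_t\|^2$ and $u=\log(2/\delta)$ [22]. We take $\delta$ to be a large power of $\varepsilon$. All the bounds below then hold together with probability at least $1-\varepsilon^2$.

Put $\Delta=A_{\mathcal T}-A_{\mathcal S}$, $\|\Delta\|_n^2=n^{-1}\sum_t\|\Delta\Phi_t\|^2$ and $e_t=Y_t-A_{\mathcal T}\Phi_t$. By (1), $\|e_t\|\lesssim\varepsilon$. Expanding the loss gives
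$$\widehat R(\mathcal S)=\frac1n\sum_t\|\Delta\Phi_t+e_t\|^2-\frac1n\sum_t\langle\Delta\Phi_t+e_t,A_{\mathcal S}(\xi_t+\xi_t')\rangle+\frac1n\sum_t\langle A_{\mathcal S}\xi_t,A_{\mathcal S}\xi_t'\rangle .\tag{9}$$
Condition on the inputs. We bound the last two sums uniformly in $\mathcal S$.

*The middle sum.* Take an orthonormal basis for the column space of the matrix with rows $\Phi_t^\top$. Let $o_t^\top$ be the rows of the basis matrix. Then
$$\sum_to_to_t^\top=I,\qquad|o_t|\le1,\qquad\sum_t|o_t|^2\le D_L.$$
We can write $\Delta\Phi_t=Zo_t$ with $\|Z\|_{\rm HS}^2=n\|\Delta\|_n^2$. By (8) and Bernstein's inequality, $\|\sum_to_t\xi_t^\top\|\lesssim1$. Hence
$$\frac1n\Big|\sum_t\langle\Delta\Phi_t,A_{\mathcal S}\xi_t\rangle\Big|\le\frac1n\|Z\|_{\rm HS}\|A_{\mathcal S}\|_{\rm HS}\Big\|\sum_to_t\xi_t^\top\Big\|\lesssim\varepsilon\|\Delta\|_n .$$
Also, $n^{-1}\|\sum_te_t\otimes\xi_t\|_{\rm HS}\lesssim\varepsilon^2$. The same bounds hold for $\xi'$. The middle term of (9) is thus $\lesssim\varepsilon\|\Delta\|_n+\varepsilon^2$ in absolute value.

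*The last sum.* Fix a block of $\xi$ and a block of $\xi'$ with the same net element. Let their lengths be $k,k'$ and their entries above $m$ be $j,j'$. By symmetry, assume $j\ge j'$.

The form $\langle S_{\bar g,k}[\cdots],S_{\bar g,k'}[\cdots]\rangle$ is multilinear with norm at most $C^{k+k'}$. Write $a_{i,\mathbf i}$ for its coefficients in the Lagrange bases, where $i$ indexes the argument of level $j$ in the first factor. Then
$$\sum_i\Big(\sum_{\mathbf i}a_{i,\mathbf i}^2\Big)^{1/2}\le C^{k+k'} .\tag{10}$$
This is Littlewood's mixed-norm inequality [23]. To prove it, put independent random signs in all other arguments. The multiple Khintchine inequality bounds each inner norm by $2^{(k+k'-1)/2}$ times the expected absolute value of the form. For each realization, the sum over $i$ of these absolute values is a value of the form, with suitable signs in the remaining argument.

By (10), the contribution of this pair of blocks is
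$$\lesssim\frac1n\max_i\Big|\sum_t\eta_{t,j,i}\,(\psi_t\otimes\xi'_{t,\mathbf j'})\Big|,$$
where $\xi'_{t,\mathbf j'}$ is the chosen block of $\xi_t'$. Condition also on the $\xi_t'$. The summands are independent and centered, with total variance $\lesssim nv_Jw_{J'}$. Each has squared norm $\lesssim v_Jw_{J'}J/M\lesssim nv_Jw_{J'}$. Bernstein's inequality and (7) bound the contribution by
$$\lesssim\sqrt{v_Jw_{J'}/n}\lesssim\varepsilon^2.$$
There are $\lesssim1$ pairs of blocks, so the last term of (9) is $\lesssim\varepsilon^2$ in absolute value.

*Conclusion.* These bounds give $\widehat R(\mathcal T)\lesssim\varepsilon^2$, and then $\|\Delta\|_n\lesssim\varepsilon$ at $\mathcal S=\widehat{\mathcal S}$.

Let $\Sigma=\mathbb E\Phi\Phi^\top$, and let $\widehat\Sigma$ be its empirical version. Apply Bernstein's inequality to the outer products of $(\Sigma+\lambda I)^{-1/2}\Phi_t$, with $\lambda=C\sup|\Phi|^2\log(D_L/\varepsilon)/n\lesssim\varepsilon^2$. It gives $\Sigma\preceq2\widehat\Sigma+\lambda I$. Therefore
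$$\int\|\Delta\Phi\|^2d\mu\le2\|\Delta\|_n^2+\lambda\|\Delta\|_{\rm HS}^2\lesssim\varepsilon^2 .$$
By (1), $\widehat{\mathcal S}$ has error $\lesssim\varepsilon$. On the exceptional event its error is at most $2$. The cost is $\lesssim nM\lesssim\varepsilon^{-2-\kappa}$, and letting $\tau\to0$ completes the upper bounds. ∎

## 5. Lower Bounds

All the hard operators below are linear. The main difficulty is adaptivity, since a learner may use the label and earlier readings to choose its next sensor. The following lemma controls what it can gain.

**Lemma 2.** *Let $P,P_0$ be centered Gaussian laws with covariances $\Sigma,\Sigma_0$. A procedure adaptively reads coordinates from $n$ independent samples, in any order. Suppose every set $S$ that it can read from one sample has $|S|\le m$ and satisfies*
$$0\prec(1-\rho)\Sigma_{0,SS}\preceq\Sigma_{SS}\preceq(1+\rho)\Sigma_{0,SS},\qquad\rho\le\tfrac12 .$$
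*Then the Kullback–Leibler divergence of its transcript under $P$ from that under $P_0$ is at most $Cnm\rho^2\log^2(2m)$.*

*Proof.* We may assume that no coordinate is read twice. List the coordinates read from one sample in their realized order. Let $F,F_0$ be the lower Cholesky factors of $\Sigma_{SS},\Sigma_{0,SS}$ in that order.

Under $P$, the readings equal $F\omega$, where each innovation $\omega_u$ is standard normal given everything seen before it. In particular, $\mathbb E|\omega|^2\le m$. Put $\widetilde F=F_0^{-1}F$, and let $\Lambda$ be its strictly lower triangular part. The conditional divergence of the $u$-th reading is
$$\tfrac12\big[(\Lambda\omega)_u^2+\widetilde F_{uu}^2-1-\log\widetilde F_{uu}^2\big].$$

We have $\widetilde F\widetilde F^\top=I+R$ with $\|R\|\le\rho$. Taking Schur complements gives $|\widetilde F_{uu}^2-1|\le\rho$. Moreover,
$$\widetilde F=\widetilde F^{-\top}+R\widetilde F^{-\top},$$
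and $\widetilde F^{-\top}$ is upper triangular. So $\Lambda$ is the strictly lower triangular part of $R\widetilde F^{-\top}$.

Triangular truncation of $m\times m$ matrices increases the operator norm by at most a factor $C\log(2m)$ [24]. Hence $\|\Lambda\|\le C\rho\log(2m)$ for every realized order. Summing over readings and samples by the chain rule proves the claim. ∎

We use two further standard facts.

- The singular values of a $p\times p'$ standard Gaussian matrix, $p\ge p'$, lie within $\sqrt{p'}+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ [25].
- Suppose each fixed estimate succeeds with prior probability at most $p_0$, while a learner succeeds with probability at least $1/2$. Then the mutual information between the parameter and the data is at least $\frac12\log(1/p_0)-\log2$ (Fano's inequality; see [26]). This information is at most the average divergence of the data law from any fixed reference law.

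### Proof of the lower bounds in Theorem 1

**Step 1 (Two elementary bounds).** Let $g\equiv1$ with probability $1/(2n)$, and $g\equiv0$ otherwise. Let $\mathcal T(f)=\pm ce\int f$ for a unit vector $e\in\mathcal H$. With probability at least $1/2$, all training inputs vanish and the sign is undetermined. Therefore, even at full resolution,
$$n\ge c\,\varepsilon^{-2}.\tag{11}$$

For each $N$, choose disjointly supported smooth bumps $\varphi_1,\dots,\varphi_N$ of height $1$ and width comparable to $N^{-1/d}$. Then $cN^{-\alpha}\sum_iz_i\varphi_i\in\mathcal G$ whenever $|z|_\infty\le1$. Put $\pi_i(f)=\int f\varphi_i/\int\varphi_i^2$, so that $|\pi_i(f)|\le C\|f\|_\infty$.

A fixed layout of $M$ sensors misses one of $N=M+1$ bumps, say $\varphi_i$. Let $g=\pm cN^{-\alpha}\varphi_i$ with a random sign. The operators $\pm ce\,\pi_i$ then give the same data law, so $M+1\ge c\varepsilon^{-1/\alpha}$. With (11), this gives $B_{\rm fix}\ge c\varepsilon^{-2-1/\alpha}$.

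**Step 2 (Reduction to Gaussian vectors).** We may assume that the cost is at most $\varepsilon^{-Q}$ for a large $Q=Q(\alpha)$, since otherwise there is nothing to prove. Put $\mathsf L=\log(1/\varepsilon)$.

Let $z\in\mathbb R^N$ be centered Gaussian with coordinate variances at most $10$, where $N\le C\varepsilon^{-Q}$. Let $H$ be a matrix with $N$ columns and $\|H\|\le4$. In the *vector problem*, each example has label $Hz$, and a reading reveals one coordinate of $z$. The loss of a predictor $f$ is
$$\ell(f)=N^{-1}\mathbb E|f(z)-Hz|^2 .$$
A learner of accuracy $\varepsilon$ yields a vector learner, with the same budget, for which
$$\mathbb E\,\ell(\hat f)\le C\varepsilon^2N^{2\alpha}\mathsf L .\tag{12}$$

To see this, embed the range of $H$ in $\mathcal H$ and set
$$g=cN^{-\alpha}\mathsf L^{-1/2}\sum_iz_i\varphi_i,\qquad\mathcal T(f)=cN^{-1/2}H(\pi_i(f))_{i\le N}.$$
Then $\mathcal T\in\mathfrak T$, and a point reading reveals at most one coordinate. By taking $c$ small, the probability that $g\notin\mathcal G$ is below any prescribed power of $\varepsilon$. Replace such inputs by zero, and project the learner's predictions onto the unit ball. A union bound over the examples and Cauchy–Schwarz show that the replacement changes the squared risk by at most $\varepsilon^2$. Rescaling gives (12).

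**Step 3 (Variable counts).** Let $G$ be a $J\times J$ matrix with independent $N(0,1/J)$ entries. For each example, draw independent $\zeta,y\sim N(0,I_J)$ and set
$$z=(\zeta,\ y-G\zeta),\qquad H=[\,G\ \ I\,],\qquad N=2J.\tag{13}$$
The label is $Hz=y$, which is independent of $G$.

Take $J=\lfloor c_1(\varepsilon^2\mathsf L)^{-1/(2\alpha)}\rfloor$. The event $\|G\|>3$ has probability at most $2e^{-J/2}$, so its contribution to the risk is negligible. By (12), decreasing $c_1$ makes the expected loss smaller than any given constant.

Give the learner every training $\zeta$ and $y$ for free. A reading then reveals at most one inner product $\langle G_i,\zeta\rangle$, where $G_i$ is a row of $G$. After any adaptive sequence of readings, the rows are conditionally independent Gaussians with covariances $P_i/J$. Here $P_i$ projects onto the orthogonal complement of the vectors used to measure row $i$.

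If $B\le J^2/4$, at least half of the $P_i$ have rank at least $J/2$. For a fresh example, put $\sigma_i^2=|P_i\zeta|^2/J$. Given the data and $z$, the variance of $y_i$ is $\sigma_i^2/(1+\sigma_i^2)$. Its expectation is at least an absolute constant for each of these rows. This contradicts the choice of $c_1$, so
$$B_{\rm var}(\varepsilon)\ge J^2/4=\varepsilon^{-2/\alpha+o(1)} .$$
Reading $n$ examples completely takes $2Jn$ coordinates, so also $n_{\rm full}\ge J/8$.

With Step 1, this proves every lower bound except the equal-count bound for $\alpha>1/2$. In that remaining case, we may assume $M\le\varepsilon^{-1/\alpha+\delta}$ for some fixed $\delta\in(0,1/\alpha-\kappa)$. Otherwise (11) already gives $nM\ge c\varepsilon^{-2-\kappa}$. We may also assume that $M$ exceeds a large constant.

**Step 4 (Equal counts: a hidden correlation).** Keep the model (13), with the same choice of $J$. We first show that, for a small absolute $c_0$ and every fixed $f$,
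$$\mathbb P_G\big(\ell(f)\le c_0\big)\le2e^{-cJ^2}.\tag{14}$$

Draw $p=\lfloor J/4\rfloor$ test examples with the same $G$, and let $\Gamma=(\langle\zeta_u,\zeta_{u'}\rangle/J)_{u,u'\le p}$. Consider the event
$$\mathcal A=\Big\{\Gamma\succeq I/16,\quad\sum_{u\le p}|f(z_u)-y_u|^2\le8c_0Jp\Big\}.$$
If $\ell(f)\le c_0$, Markov's inequality and the singular value bound give $\mathbb P(\mathcal A\mid G)\ge1/2$.

Now average over $G$. Given $z_1,\dots,z_p$, the labels are jointly Gaussian with covariance $\Gamma(I+\Gamma)^{-1}\otimes I_J$. This is at least $I/17$ when $\Gamma\succeq I/16$. Bounding the density by its maximum gives
$$\mathbb P(\mathcal A)\le(Cc_0)^{Jp/2}\le e^{-Jp},$$
which proves (14).

The labels are independent of $G$ and of the vectors $\zeta$. Given the labels, the learner reads at most $M$ coordinates of $(\zeta,G\zeta)$ per example. This vector has covariance
$$\begin{pmatrix}I&G^\top\\G&GG^\top\end{pmatrix}.$$
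Apply the singular value bound and a union bound over subsets. With probability at least $1/2$, we have $\|G\|\le3$, and every principal submatrix of order at most $M$ is within
$$\rho=C\sqrt{M\log J/J}\le\tfrac12$$
of the identity.

Condition the prior on this event, which at most doubles the probability in (14). Lemma 2 with $\Sigma_0=I$ bounds the mutual information by $CnM^2\log^3(J)/J$. For small $c_1$, the learner has $\ell\le c_0$ with probability at least $1/2$. Fano's inequality gives $nM^2\ge cJ^3/\log^3J$, that is,
$$nM^2\ge\varepsilon^{-3/\alpha+o(1)}.\tag{15}$$

**Step 5 (Equal counts: a masked signal).** For a large constant $C_2$ and $N=C_2M$, there are $N\times M$ matrices $U,U'$ with two properties. The matrix $[\,U\ \ U'\,]$ has orthonormal columns, and any $M$ of its rows form a matrix of norm at most $1/2$.

This is a Kashin-type construction [27]. In a standard Gaussian $N\times2M$ matrix, with positive probability, all $M$-row submatrices have norm at most $C\sqrt{M\log C_2}$ and the least singular value is at least $\sqrt N/2$. Orthonormalizing its columns gives $U,U'$.

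Let $G$ be $M\times M$ with independent $N(0,1/M)$ entries, conditioned on $\|G\|\le3$. For independent standard Gaussian vectors $\zeta\in\mathbb R^M$ and $\omega\in\mathbb R^N$, set
$$z=\theta U\zeta+(I-UU^\top)\omega,\qquad H=GU^\top+U'^\top,\qquad\theta=C_3\varepsilon M^\alpha\sqrt{\mathsf L}.$$
Our assumption on $M$ gives $\theta\to0$. The label is
$$Hz=\theta G\zeta+U'^\top\omega.$$

Let $\Sigma$ be the covariance of $(z,Hz)$, and let $\Sigma_0$ be its value at $\theta=0$. Then $\Sigma_0$ does not depend on $G$, and $\|\Sigma-\Sigma_0\|\le10\theta^2$. For $a\in\mathbb R^N$ with at most $M$ nonzero entries and any $b\in\mathbb R^M$, the quadratic form of $\Sigma_0$ satisfies
$$|(I-UU^\top)a+U'b|^2\ge\tfrac34|a|^2+|U'^\top a+b|^2\ge\tfrac12(|a|^2+|b|^2).$$
Count the $M$ label coordinates as readings. Lemma 2 then applies with $m=2M$ and $\rho=20\theta^2$. The mutual information is at most $CnM\theta^4\log^2(2M)$.

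The law of $z$ does not depend on $G$. For a fixed predictor $f$, projection onto linear functions of $\zeta$ gives
$$\ell(f)\ge\frac{\theta^2}N\|G-G_f\|_{\rm HS}^2,\qquad G_f=\theta^{-1}\mathbb E\big[(f(z)-U'^\top\omega)\zeta^\top\big].$$
By the Gaussian density bound, $\|G-G_f\|_{\rm HS}^2\le cM$ has prior probability at most $2e^{-M^2}$ for small $c$. For large $C_3$, (12) shows that the learner achieves this event with probability at least $1/2$. Fano's inequality gives $n\theta^4\log^2(2M)\ge cM$, that is,
$$nM^{4\alpha-1}\ge\varepsilon^{-4+o(1)}.\tag{16}$$

**Step 6 (Combining the bounds).** Multiplying (15) by (11) gives
$$(nM)^2\ge\varepsilon^{-2-3/\alpha+o(1)}.$$
Multiplying (16) by the $(4\alpha-2)$-th power of (11) gives
$$(nM)^{4\alpha-1}\ge\varepsilon^{-8\alpha+o(1)}.$$
Thus $nM\ge\varepsilon^{-2-\kappa+o(1)}$. This completes the proof of Theorem 1. ∎

**Remarks.** First, the variable-count learner needs labels of accuracy only $\gamma_L$ at resolution $L$. Its many coarse examples can therefore be labeled by a coarse solver.

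Second, the optimal counts must be very unequal. For $\alpha>1/2$, (15) and (16) show that a learner using $\varepsilon^{-2+o(1)}$ examples must be allowed $\varepsilon^{-\kappa+o(1)}$ readings on some of them. For $\alpha>1$, the average number of readings can still be bounded.

Third, the theorem is a worst-case statement over input distributions. A particular distribution may be cheaper to learn.

## 6. Training on Mixed Resolutions

The variable-count exponent is not tied to the algorithm of Section 4. Take the data set (6), and let $L_t$ be the resolution of example $t$. Consider the loss
$$\mathcal L(\mathcal S)=\sum_t\big(\|\mathcal S(I_{L_t}g_t)-Y_t\|-\gamma_{L_t}\big)_+ .$$
This is Vapnik's insensitive loss [28], with a tolerance of roughly $M_t^{-s/d}$ for an example with $M_t$ sensors. It is computable from the readings, and $\mathcal L(\mathcal T)=0$.

**Theorem 2 (Generalization from mixed resolutions).** *For all $\mu$ and $\mathcal T\in\mathfrak T$, with probability at least $1-\varepsilon^2$, every $\mathcal S\in\mathfrak T$ with $\mathcal L(\mathcal S)=0$ satisfies*
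$$\|\mathcal S-\mathcal T\|_{L^2(\mu;\mathcal H)}\le K\varepsilon\log(1/\varepsilon).$$

*Proof.* **Step 1 (Scalar tests).** The sets $\{g:|\langle w,\Phi_L(g)\rangle|>a\}$ have VC dimension $O(D_L)$. Put $p_L=KD_L\log(1/\varepsilon)/n_L$. By the net theorem of Haussler and Welzl [29], the following holds for all $L$ with probability at least $1-\varepsilon^2$: each such set of $\mu$-measure above $p_L$ contains a training input of level $L$. Assume this event.

**Step 2 (Field outputs).** Fix $\mathcal S$ with zero loss and a level $L$, and put $\Delta=A_{\mathcal S}-A_{\mathcal T}$. Then $\|\Delta\Phi_L(g_t)\|\le4\gamma_L$ on all examples of that level.

Draw $w\sim N(0,\Delta^*\Delta)$, and put $a_L=K\gamma_L\sqrt{\log(1/\varepsilon)}$. With probability at least $0.9$, we have $|\langle w,\Phi_L(g_t)\rangle|\le a_L$ on all those examples.

Let $W=\{g:\|\Delta\Phi_L(g)\|>2a_L\}$. Each $g\in W$ satisfies $|\langle w,\Phi_L(g)\rangle|>a_L$ with probability above $0.6$. With probability above $0.4$, this therefore holds on at least a quarter of the mass of $W$. Some $w$ has both properties, so Step 1 gives $\mu(W)\le4p_L$.

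**Step 3 (Summation over scales).** By (1),
$$\mu\{\|\mathcal S-\mathcal T\|>2a_L+2\gamma_L\}\le4p_L\qquad(j_0\le L\le\bar L).$$
The error is always at most $2$. Summing over these geometric thresholds and using (6) gives
$$\int\|\mathcal S-\mathcal T\|^2d\mu\le Ca_{\bar L}^2+C\sum_La_L^2p_L\le K\varepsilon^2\log^2(1/\varepsilon).\qquad∎$$

The bound does not depend on the number of parameters of the model. It applies, for instance, to a SetONet-Key with analytic activations whose continuum limit lies in $\mathfrak T$ and has zero loss. It does not assert that gradient descent finds such a network.

## 7. Summary and Conclusion

We determined the exponent of the number of sensor readings needed to learn a holomorphic operator from an unknown input distribution. For $s\le d/2$, a fixed grid already has the optimal exponent. For $s>d/2$, moving the sensors gives one polynomial saving and varying their number gives another. For $s>d$, variable counts remove the cost of input resolution up to a constant factor. In these regimes, the ability of SetONet to accept sets of different sizes makes it possible to use data that are provably cheaper than any equal-count data set.

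The analysis assumes exact readings, accurate field-valued labels and smooth inputs, and it charges only for input readings. Noisy labels, scalar outputs, a separate charge for output queries, and the point-source inputs of [1] may lead to different exponents and remain open.
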